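# A Sharp Threshold for Noise Tolerance in Online Learning with Non-convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classifiers that keep their step size fixed and ignore examples far from the current decision boundary. The passive-aggressive heuristic PA-RAMP is one example. We show that, under a simple shape condition, the sign of one integral of the update function decides whether such a rule converges to the Bayes classifier at every label noise level below $1/2$. The criterion does not depend on the dimension or the input density. It governs convergence from any start for halfspaces, and local convergence for nonlinear kernels of finite rank. PA-RAMP with truncation point $s<0$ is noise tolerant exactly when $s\ge-2$, although the ramp risk minimizer that it was designed to approximate can be inconsistent for every $s<-1$. Stochastic gradient descent on the ramp loss is noise tolerant exactly when its constant step is *at least* $-1-s$. In the tolerant phase, $n$ examples produce $\Theta(n^{2/3})$ support vectors.

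## 1 Introduction

Label noise harms convex surrogate losses in two ways. Their minimizers over linear functions can misclassify a constant fraction of the clean data [16], and consistent kernel machines built on them keep a constant fraction of the sample as support vectors [18].

The ramp loss has been proposed as a remedy, in both batch [4] and online [19] learning. Chen, Liang and Jian [3] proved a risk bound for its empirical minimizer. Since that minimizer is hard to compute, they proposed the heuristic PA-RAMP, which makes the passive-aggressive update of [5] only when the margin lies in an interval $(s,1)$. In their experiments, the number of support vectors hardly reacted to noise. They gave no guarantee for the algorithm, and there are two reasons to doubt that one exists:

- First, the steps never shrink, and noise forces updates forever. Stochastic methods with a constant step usually settle into a stationary fluctuation [7].
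- Second, the standard explanation of noise tolerance is that $\phi(a)+\phi(-a)$ is constant for the loss $\phi$ [11]. For the ramp loss this holds only at $s=-1$, and it concerns only global minimizers.

In this paper, we determine when algorithms of this kind converge. The mechanism is the norm of the classifier. If it grows, the updates and the region that triggers them both shrink in relative terms, so the algorithm supplies its own annealing schedule. Section 2 sets up the problem. Section 3 shows that growth is decided by an auxiliary Markov chain and derives the integral criterion. Section 4 applies it to PA-RAMP, stochastic gradient descent (SGD) and the Perceptron. Proofs are in the Appendix.

The closest rigorous results learn noisy halfspaces by modifying the Perceptron [2], by shrinking a sampling band on a schedule [22], or by projected SGD on a sigmoid tuned to the target accuracy [6]. Some attain faster rates than the rules studied here. To our knowledge, none characterizes the fixed rules that tolerate noise. Suppressing updates on large mistakes, with external annealing, goes back to [8, 14]. The exponent $1/3$ found below appears in a high-dimensional calculation for the noiseless Perceptron [1]. Large steps are known to speed up optimization on separable data [21], whereas here they decide consistency.

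Our proofs use averaged drift criteria [10], perturbed test functions [15] and exponential drift bounds [13]. The estimate that rotates the classifier toward the target follows the idea of [6].

## 2 Preliminaries

The data $(X_i,Y_i)$ are i.i.d. in $\mathcal X\times\{\pm1\}$. The kernel is $\mathcal K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ with $\Phi:\mathcal X\to S^{d-1}$. We identify $w\in\mathbb R^d$ with the function $w(x)=\langle w,\Phi(x)\rangle$. A *model* satisfies three conditions.

1. $\mathcal X$ is a compact smooth submanifold of a Euclidean space, possibly with boundary. The map $\Phi$ is smooth, and $X$ has a continuous density $p$.
2. For a unit vector $u$, the label is $\operatorname{sign}u(X)$, flipped with probability $\eta(X)\in[\eta_0,\eta_1]\subset(0,\frac12)$. The function $\eta$ is uniformly continuous on each of $\{u>0\}$ and $\{u<0\}$.
3. The Bayes boundary $\Sigma=\{x:u(x)=0\}$ lies in the interior of $\mathcal X$, with $p>0$ and $\nabla u\ne0$ on it. The set $\Phi(\Sigma)$ is infinite and spans $u^\perp$.

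The noise may thus depend on the instance and on the class. The spanning condition says that $\Sigma$ determines $u$ up to sign, as an ellipsoid does for the normalized quadratic kernel. A model is *linear* if $\mathcal X=S^{d-1}$ with $d\ge3$, $\Phi$ is the identity, and $p>0$ everywhere. The excess risk is
$$\mathcal E(w)=\mathbb P[\operatorname{sign}w(X)\ne Y]-\mathbb P[\operatorname{sign}u(X)\ne Y].$$

**Definition 1 (Rule).** *A rule is a bounded measurable $\psi:\mathbb R\to[0,\infty)$ that vanishes outside some $[-A,A]$ and satisfies $\psi\ge c_0$ on $[-a_0,0]$, for some $a_0,c_0>0$. It updates*
$$w_n=w_{n-1}+\psi(a)\,Y_n\Phi(X_n),\qquad a=Y_n\,w_{n-1}(X_n).\tag{1}$$
*The number $N_n$ of support vectors counts the nonzero updates up to time $n$.*

An update at margin $a$ changes $\|w\|^2$ by exactly
$$\chi(a)=2a\psi(a)+\psi(a)^2 .$$
Define
$$I=\int_{\mathbb R}\chi(a)\,da,\qquad G(x)=\int_x^\infty\chi(a)\,da,\qquad Q=\int_0^\infty|\chi(a)-\chi(-a)|\,da.\tag{2}$$
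A rule is *single-crossing* if $\chi\le0$ to the left of some point and $\chi\ge0$ to its right. For such a rule, $I\ge0$ implies $G\ge0$ everywhere.

## 3 Main theoretical results

We first decide convergence in a given model, and then remove the dependence on the model.

Write $w=ru+v$ with $v\perp u$. When $r$ is large compared with $1+\|v\|$, all updates come from a thin layer around $\Sigma$, and $v$ behaves like the following Markov chain.

Let $\sigma$ be surface measure on $\Sigma$ weighted by $p/\|\nabla u\|$. Its total mass $p_0$ is the density of $u(X)$ at zero. Let $\eta_\pm(\omega)$ be the limits of $\eta$ at $\omega\in\Sigma$ from the two classes. For $v\in u^\perp$, define a measure on $\Sigma\times\{\pm1\}\times[-A,A]$ by
$$m_v(d\omega,y,da)=\sigma(d\omega)\,da\times\begin{cases}1-\eta_y(\omega),&a>y\,v(\omega),\\ \eta_{-y}(\omega),&a\le y\,v(\omega).\end{cases}\tag{3}$$
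Its mass is $2Ap_0$. The *boundary chain* draws $(\omega,y,a)$ from $m_v/(2Ap_0)$ and moves from $v$ to $v+y\psi(a)\Phi(\omega)$. Its invariant laws form a nonempty compact set $\mathcal M$ (Lemma 2). Put
$$D(v)=\int\chi(a)\,dm_v,\qquad \Lambda_-=\min_{\mu\in\mathcal M}\mu(D),\qquad\Lambda_+=\max_{\mu\in\mathcal M}\mu(D).$$

We say that a run *obeys the cube-root law* if
$$\|w_n\|\asymp n^{1/3},\quad N_n\asymp n^{2/3},\quad \mathcal E(w_n)=O(n^{-1/3}\log n),\quad \liminf_n n^{-2/3}\sum_{i\le n}\mathcal E(w_i)>0.\tag{4}$$
The last condition says that the exponent in the error bound is exact.

**Theorem 1.** *For every rule and model there are $c,C>0$ with the following properties.*

*(a) If $\Lambda_->0$ and $w_0$ makes an angle of at most $c$ with $u$, then (4) holds with probability at least $1-Ce^{-c\|w_0\|}$.*

*(b) If $\Lambda_+<0$, then from every $w_0$, almost surely $\limsup_n\mathcal E(w_n)\ge c$.*

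Part (a) needs some condition on the start. If the kernel contains a strictly positive function, a large multiple of that function is never updated. Linear models have no such traps.

**Theorem 2.** *In a linear model with $\Lambda_->0$, (4) holds almost surely from every $w_0$.*

The numbers $\Lambda_\pm$ depend on the kernel, the density and the noise. The next theorem, our main result, shows that tolerance of all noise levels depends on the rule alone.

**Definition 2 (Noise tolerance).** *A rule is noise tolerant if, in every linear model, $\mathcal E(w_n)\to0$ almost surely from $w_0=0$.*

**Theorem 3.** *A single-crossing rule is noise tolerant if and only if*
$$\int_{\mathbb R}\big(2a\,\psi(a)+\psi(a)^2\big)\,da\ \ge\ 0 .$$
*More precisely, the following hold for every rule.*

*(a) If $G\ge0$ everywhere, then $\Lambda_->0$ in every model.*

*(b) If $I<0$, then $\eta^\star=(I+Q)/(2Q)$ lies in $(0,\frac12)$, and $\Lambda_+<0$ in every model with $\eta_0>\eta^\star$. If such a model is linear, then from every $w_0$, almost surely*
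$$\liminf_n\frac{N_n}n>0,\qquad\liminf_n\frac1n\sum_{i\le n}\mathcal E(w_i)>0 .$$

So consistency and sparsity are lost at the same threshold.

## 4 Optimization

The ramp loss with truncation point $s<0$ is $\phi_s(a)=\min\{\max\{1-a,0\},1-s\}$. Table 1 applies Theorem 3 to three single-crossing rules.

Table 1: Exact thresholds for noise tolerance

| Algorithm | $\psi(a)$ | $I$ | Tolerant exactly when |
|---|---|---|---|
| PA-RAMP | $(1-a)\,\mathbb I[s<a<1]$ | $(1-s)^2(2+s)/3$ | $s\ge-2$ |
| SGD on $\phi_s$ with step $\alpha>0$ | $\alpha\,\mathbb I[s<a<1]$ | $\alpha(1-s)(1+s+\alpha)$ | $\alpha\ge-1-s$ |
| Perceptron with cutoff $L>0$ | $\mathbb I[-L\le a\le0]$ | $L(1-L)$ | $L\le1$ |

For PA-RAMP with $s<-2$ we have $Q=(1+s)^2(2-s)/3$ and $I+Q=4/3$. It therefore fails once the noise exceeds
$$\eta^\star=\frac{2}{(1+s)^2(2-s)},$$
which is $10\%$ at $s=-3$. The last row says that the Perceptron becomes Bayes consistent if it skips the mistakes that one update cannot correct, and that no larger cutoff tolerates all noise levels.

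The second row is an instance of a general fact: **SGD on any loss $\phi$ for which $\ell=-\phi'$ is a rule is noise tolerant for all sufficiently large constant steps.** Indeed, take $\psi=\alpha\ell$, with $A,a_0,c_0$ the constants of $\ell$ and $\alpha\ge2a_0/c_0$. Then $\chi\ge0$ on $[-a_0,\infty)$. For $x<-a_0$ we have $G(x)\ge\alpha^2c_0^2a_0-2\alpha A\int\ell$, which is positive for large $\alpha$.

For PA-RAMP we also obtain exact constants, and a faster rate by averaging in the manner of [17].

**Theorem 4.** *For PA-RAMP with any $s<0$, in any model, $\Lambda_-=\Lambda_+=:\Lambda$. If $\Lambda>0$, the following hold almost surely on the event (4).*

*(a) $\|w_n\|^3\sim\frac32\Lambda n$, and $N_n/n^{2/3}$ converges to a positive constant. For $s=-1$, whatever the noise function,*
$$N_n\sim\tfrac32\,(2p_0n)^{2/3}.$$

*(b) If $p$ and $\eta$ are Lipschitz on $\mathcal X$, then $\bar w_n=\sum_{i<n,\,w_i\ne0}w_i/\|w_i\|$ satisfies $\mathcal E(\bar w_n)=O(n^{-2/3}\log^7n)$.*

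Part (a) gives an exact form, for kernels of finite rank, to the stability observed in [3]. The averaged classifier in (b) needs no additional support vectors.

Finally, the success of PA-RAMP does not come from approximating the ramp risk minimizer.

**Theorem 5.** *Let $s<-1$. Fix a density and a target for a linear model such that $\mathbb E[\operatorname{sign}(u(X))X]$ is not parallel to $u$, for example $p\propto1+x_1x_2/2$ and $u=e_1$. Let the noise be constant and sufficiently close to $\frac12$. For any radii $\lambda_n>0$, let $\hat w_n$ minimize the empirical $\phi_s$-risk over $\|w\|\le\lambda_n$. Then almost surely $\liminf_n\mathcal E(\hat w_n)>0$.*

On these distributions, with $-2\le s<-1$, the heuristic reaches the Bayes risk and the exact minimizer does not.

## 5 Conclusion

One integral decides whether a single-crossing rule with a constant step tolerates label noise. It places the threshold of PA-RAMP at $s=-2$, and it shows that large steps can replace symmetry of the loss.

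The results are asymptotic, with constants that depend on the model, and the rates are slower than the $1/n$ order attainable for halfspaces with bounded noise. For nonlinear kernels, convergence is proved only locally. Kernels of infinite rank, including the Gaussian kernel used in the experiments of [3], remain open.

## Appendix

### Notation and auxiliary lemmas

Write $w=ru+v$ and $R=\|w\|$. Let $\vartheta(w)$ be the angle between $w$ and $u$, with $\vartheta(0)=\pi$. Put $\varepsilon(w)=(1+\|v\|)/R$ if $r>0$, and $\varepsilon(w)=\infty$ otherwise.

The symbol $\Delta$ denotes the increment in one step of (1). A *visit* is a step with $|a|\le A$. Let $J$ be its indicator and $K_n$ the number of visits up to time $n$. Both $w$ and $R^2$ change only at visits, and by bounded amounts.

Let $P$ be the transition operator of the boundary chain and $\mathcal L=2Ap_0(P-\mathrm{Id})$. Subscripts $e$ and $o$ denote the even and odd parts of a function. We shrink $a_0$ so that $a_0\le c_0/8$. Positive constants $c,C$ may change from line to line. Since $\sigma$ has full support, the spanning condition gives
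$$\int|v(\omega)|\,\sigma(d\omega)\ge c\|v\|\qquad(v\in u^\perp).\tag{5}$$

We use three standard facts [20, Chapter 12], each valid almost surely.

- The number of adapted events that occur is asymptotic to the sum of their conditional probabilities if that sum diverges, and is finite otherwise.
- A square-integrable martingale is $o(b_n)$ on the event that its predictable variation is $O(b_n)$ and $b_n\to\infty$.
- A martingale is $o(n)$ if its increments $\xi_n$ satisfy $\sum\mathbb E\xi_n^2/n^2<\infty$.

**Lemma 1.** *(a) Let $k$ be bounded, measurable and zero outside $[-A,A]$, and let $g$ be Lipschitz on $u^\perp$. Uniformly as $\varepsilon(w)\to0$,*
$$R\,\mathbb E_wk(a)=\int k\,dm_v+o(1),\qquad R\,\mathbb E_w\Delta g(v)=\mathcal Lg(v)+o(1)\operatorname{Lip}(g).$$
*If $p$ and $\eta$ are Lipschitz, each $o(1)$ is $O(\varepsilon(w))$.*

*(b) $c\,\vartheta(w)\le\mathcal E(w)\le C\vartheta(w)$.*

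*(c) For every $R_1$ there is $c_1>0$ such that, if $\|w\|\le R_1$, the next iterate $w'$ satisfies $\mathbb P_w[\max\{\vartheta(w),\vartheta(w')\}\ge c_1]\ge c_1$.*

*Proof.* (a) For small $t_0$, the flow of $\nabla u/\|\nabla u\|^2$ gives coordinates $x(t,\omega)$ on $\{|u|<t_0\}$, with $x(0,\omega)=\omega\in\Sigma$ and $u(x(t,\omega))=t$. In these coordinates the law of $X$ is $(1+o(1))\,dt\,\sigma(d\omega)$ as $t\to0$. A visit requires $|u(X)|\le(A+\|v\|)/r=O(\varepsilon)$.

Fix $\omega$. The function $b(t)=rt+v(x(t,\omega))$ has derivative $R(1+O(\varepsilon))$, and its range covers $[-A,A]$. Also $t>0$ exactly when $b>v(\omega)$. Change variables from $t$ to $b$, and put $a=Yb$. On the event of a visit, the law of $(\omega,Y,a)$ then has density $(1+o(1))/R$ with respect to $m_v$. Finally, $\Delta v=Y\psi(a)\Phi(\omega)+O(\varepsilon)$. Both formulas follow. For Lipschitz $p$ and $\eta$, every error above is $O(\varepsilon)$.

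(b) For small angles, scale $w$ so that $r=1$. Disagreement with $u$ requires $|u(X)|\le\|v\|$, which gives the upper bound. On each fibre, $b$ has slope in $[\frac12,2]$, so $b$ and $t$ have opposite signs on an interval of length at least $|v(\omega)|/2$. Now (5) and $\eta_1<\frac12$ give the lower bound.

For larger angles, use that $w$ disagrees with $u$ wherever $u+\lambda w$ does, for any $\lambda>0$. The case $\vartheta=\pi$ is immediate.

(c) We may assume $\vartheta(w)<c_1$, with $c_1$ so small that $\|v\|\le a_0/2$. With probability bounded below, $|u(X)|\le\min\{a_0/(2R_1),\frac12\}$, and then $|w(X)|\le a_0$. Given $X$, the label makes $a\le0$ with probability at least $\eta_0$. In that case $\|v'\|\ge c_0/2$ and $\|w'\|\le R_1+\|\psi\|_\infty$, so $\vartheta(w')$ is bounded below. ∎

**Lemma 2.** *(a) $V_M(v)=\sqrt{M^2+\|v\|^2}$ satisfies $\mathcal LV_M\le(C-c\|v\|)/V_M$, with constants independent of $M\ge1$.*

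*(b) $\operatorname{Lip}(Ph)\le\operatorname{Lip}(h)+C\|h\|_\infty$. The set $\mathcal M$ is nonempty and weakly compact.*

*(c) If $h$ is bounded and Lipschitz and $l<\min_{\mathcal M}\mu(h)$, then some Lipschitz $g$ satisfies $h+\mathcal Lg\ge l$ everywhere.*

*Proof.* (a) We have $\mathcal L\|v\|^2=\int(2y\,v(\omega)\psi+\psi^2)\,dm_v$. If $|v(\omega)|>A$, put $y_0=-\operatorname{sign}v(\omega)$. By (3), summing over $y$ and integrating over $a$ turns the first term into
$$-2|v(\omega)|\,(1-2\eta_{y_0}(\omega))\int\psi .$$
All other contributions are bounded. Hence (5) gives $\mathcal L\|v\|^2\le C-c\|v\|$. Concavity of the square root gives (a).

(b) By (3), $\|m_v-m_{v'}\|_{TV}\le C\|v-v'\|$. This gives the Lipschitz bound. It also shows that $P$ preserves bounded continuous functions, and that $v\mapsto\int k\,dm_v$ is Lipschitz for bounded $k$.

Summing the drift inequality for $\|v\|^2$ shows that $\frac1k\sum_{j<k}P^j(v,\cdot)$ has first moment at most $C+C\|v\|^2/k$. For bounded starting points these averages are therefore tight, and their limit points as $k\to\infty$ are invariant.

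If $\mu$ is invariant, the same bound and dominated convergence give $\mu(\min\{\|v\|,L\})\le C$ for every $L$. So $\mathcal M$ is tight. It is closed because $P$ preserves continuity.

(c) Choose $l'$ strictly between $l$ and the minimum. By (a), there is $B>0$ such that, for all large $M$,
$$-B\mathcal LV_M\ge l-l'\ \text{ everywhere},\qquad -B\mathcal LV_M\ge l+\|h\|_\infty\ \text{ on }\|v\|\ge M.$$
Fix such an $M$. For large $k$, the function $h_k=\frac1k\sum_{j<k}P^jh$ is at least $l'$ on $\|v\|\le M$. Otherwise a limit point as in (b) would be an invariant law with $\mu(h)\le l'$.

Since $P^j-\mathrm{Id}=(P-\mathrm{Id})\sum_{i<j}P^i$, we can write $h_k=h+\mathcal Lg_0$ with $g_0$ bounded and Lipschitz. Take $g=g_0-BV_M$. ∎

**Lemma 3.** *Suppose $|\Delta U|\le CJ$ and $\mathbb E_w\Delta U\ge\delta\,\mathbb E_wJ$ at every state reached before a stopping time $T$, where $\delta>0$. There is $\kappa=\kappa(C,\delta)>0$ such that, for each $x>0$, with probability at least $1-e^{-\kappa x}$,*
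$$U(w_n)\ge U(w_0)+\tfrac\delta2K_n-x\qquad\text{for all }n\le T.$$

*Proof.* For small $\kappa$,
$$\mathbb E_we^{-\kappa(\Delta U-\delta J/2)}\le1-\big(\kappa\delta/2-\kappa^2(C+\delta)^2\big)\,\mathbb E_wJ\le1 .$$
Apply the maximal inequality for nonnegative supermartingales. ∎

### Proof of Theorem 1

**(a) Remaining near the ray through $u$.** Lemma 2(c) gives a Lipschitz $g$ with $\inf(D+\mathcal Lg)>0$. Put $U=R^2+g(v)$ and $V=V_1$. By Lemmas 1(a) and 2(a), there are $\theta,\delta,M>0$ such that on $\mathcal C=\{\varepsilon\le\theta\}$,
$$\mathbb E_wJ\asymp1/R,\qquad\mathbb E_w\Delta U\ge\delta\,\mathbb E_wJ,\qquad\mathbb E_w\Delta V\le-\delta\,\mathbb E_wJ\ \text{ if }\|v\|\ge M .$$
We take $\theta$ so small that one step from $\mathcal C$ cannot make $r\le0$. Start in $\mathcal C$, and let $T$ be the exit time.

For small $\kappa$, a second-order expansion gives $\mathbb E_w\Delta e^{\kappa V}\le C\,\mathbb E_wJ$ on $\mathcal C$. Thus $e^{\kappa V(v_n)}+C(k-K_n)$, stopped at $T$ or at the $k$-th visit, is a nonnegative supermartingale. Therefore
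$$\mathbb P\big[V(v_n)\ge x\text{ for some }n\le T\text{ with }K_n\le k\big]\le e^{-\kappa x}\big(e^{\kappa V(v_0)}+Ck\big).\tag{6}$$

It suffices to treat large $R_0=\|w_0\|$ with $\varepsilon(w_0)\le\theta/8$, since the constant $C$ in the theorem covers small $R_0$. Apply Lemma 3 with $x=R_0$, and use $|g(v)|\le C(1+R)$. Outside an event of probability $e^{-cR_0}$,
$$R_n^2\ge\tfrac12R_0^2+\tfrac\delta3K_n\qquad(n\le T).$$
An exit at the $k$-th visit then forces $V(v_T)\ge\theta R_0/4+c\sqrt k$, whereas $V(v_0)\le\theta R_0/8$. Summing (6) over $k$ gives $\mathbb P[T<\infty]\le Ce^{-cR_0}$.

**Asymptotics.** We show that (4) holds almost surely on $\{T=\infty\}$, from any start in $\mathcal C$.

The state is constant between visits and has positive visit probability, so $K_n\to\infty$. Lemma 3, with $x\to\infty$, gives $\liminf R_n^2/K_n>0$. Inequality (6) with $x=3\kappa^{-1}\log k$ and the Borel–Cantelli lemma give $\|v_n\|=O(\log K_n)$. Hence $\varepsilon(w_n)\to0$. With the clock $\tau_n=\sum_{i<n}1/R_i$, Lemma 1(a) gives $K_n\sim2Ap_0\tau_n$.

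Let $h,l,g$ be as in Lemma 2(c). The martingale part of $g(v_n)$ has predictable variation $O(\tau_n)$, and $g(v_n)=O(\log\tau_n)$. So Lemma 1(a) gives $\sum_{i<n}\mathcal Lg(v_i)/R_i=o(\tau_n)$. Applying this to $h$ and $-h$, we find that all limit points of
$$\frac1{\tau_n}\sum_{i<n}\frac{h(v_i)}{R_i}\quad\text{lie in}\quad\Big[\min_{\mathcal M}\mu(h),\ \max_{\mathcal M}\mu(h)\Big].\tag{7}$$

Take $h=D$, and then $h=q$, where $q(v)=m_v(\psi>0)\ge2\eta_0a_0p_0$. The martingale parts of $R_n^2$ and $N_n$ are $o(\tau_n)$, so $R_n^2\asymp N_n\asymp\tau_n$. Moreover,
$$\tau_{n+1}^{3/2}-\tau_n^{3/2}\sim\tfrac32\sqrt{\tau_n}/R_n,\tag{8}$$
so $\tau_n\asymp n^{2/3}$. With Lemma 1(b), this proves the first three claims of (4).

For the fourth, use (7) with $h=\min\{1,\|v\|\}$. Its minimum mean over $\mathcal M$ is positive, because the point mass at zero is not invariant.

**(b)** Lemma 2(c), applied to $-D$, gives a Lipschitz $g$ with $\sup(D+\mathcal Lg)<0$. For small $\theta$, Lemma 3 then applies on $\mathcal C$ to $U=-R^2-g(v)$, which is bounded above. So the probability of eventually remaining in $\mathcal C$ is zero.

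Outside $\mathcal C$, either $\vartheta\ge\theta/2$ or $R\le2/\theta$. By Lemma 1(c), almost surely $\vartheta(w_n)\ge c$ infinitely often. Lemma 1(b) finishes the proof. ∎

### Proof of Theorem 2

Write $Z=YX$ and $\hat w=w/R$. In coordinates $X=t\hat w+\sqrt{1-t^2}\,\omega$, the volume element is $(1-t^2)^{(d-3)/2}dt\,dS(\omega)$. Hence, as $R\to\infty$,
$$R\,\mathbb E\big[k(w(X))\,\zeta(X)\big]=\int k\,da\int_{S^{d-1}\cap w^\perp}\zeta p\,dS+o(1)\tag{9}$$
for $k$ as in Lemma 1. This is uniform in $\hat w$ and in all 1-Lipschitz $\zeta$ with $|\zeta|\le1$. Also, $Z$ has density at least $\eta_0\min p$.

**Step 1: the norm is unbounded.** The event $-a_0\le a\le0$ has probability at least $c/(1+R)$, and it raises $R^2$ by at least $c_0^2/2$. A bounded run of such steps leaves any given ball. So $\sup_nR_n=\infty$ almost surely.

**Step 2: rotation toward $u$.** Let $H(w)=R(\pi-\vartheta)$. This function is Lipschitz, and
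$$\|v\|\le H\le\pi R,\qquad H\le\tfrac\pi2\|v\|\ \text{ if }r\le0.$$
Write $u=\cos\vartheta\,\hat w+\sin\vartheta\,e$ with $e\perp w$ a unit vector. For $v\ne0$ we have $\nabla H=(\pi-\vartheta)\hat w+e$, and the Hessian has norm $O(1/\|v\|)$. Thus, for large $\|v\|$,
$$\Delta H=\psi(a)\langle Z,e\rangle+O(J/\|v\|).$$
With $b=w(X)$,
$$\mathbb E[\psi(a)\langle Z,e\rangle\mid X]=\big(\psi_o(b)+\mathbb E[Y\mid X]\,\psi_e(b)\big)\langle X,e\rangle .$$

The term with $\psi_o$ has mean $o(1/R)$ by (9). For the other term, note that $u(X)=(b\cos\vartheta+\|v\|\langle X,e\rangle)/R$. At a visit, $u(X)$ therefore has the sign of $\langle X,e\rangle$ unless $|\langle X,e\rangle|\le A/\|v\|$. So at a visit
$$\mathbb E[Y\mid X]\langle X,e\rangle\ge(1-2\eta_1)|\langle X,e\rangle|-2A/\|v\|.$$
By (9), there are $M,\delta>0$ with $\mathbb E_w\Delta H\ge\delta\,\mathbb E_wJ$ whenever $\|v\|\ge M$.

Let $T$ be the first time that $\|v\|<M$. In Lemma 3 choose $x$ with $e^{-\kappa x}=\frac12$, and set $H_0=\pi M/2+x$. Suppose $H(w_0)\ge H_0$ and $R_0$ is large. With probability at least $\frac12$, for all $n\le T$,
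$$\tfrac\pi2M+\tfrac\delta2K_n\le H(w_n)\le\pi\sqrt{R_0^2+CK_n}.$$
This forces $K_n\le CR_0$, so $T<\infty$ and $R_T\ge R_0/2$. It also forces $r_T>0$. Hence $\varepsilon(w_T)\le2(1+M)/R_0$, and Theorem 1(a) applies from $w_T$.

**Step 3: leaving the ray through $-u$.** Suppose $R$ is large and $H<H_0$. Then $r\le-R/2$ and $\|v\|<H_0$. Given a visit, the event
$$\{-a_0\le a\le0,\ \langle Z,e\rangle\ge0\}$$
has probability at least $c$. On it, $0\le\langle u,Z\rangle\le\frac12$, and so $\langle v,Z\rangle=a-r\langle u,Z\rangle\ge-a_0$. Consequently
$$\Delta\|v\|^2\ge\psi(a)\big(\tfrac34c_0-2a_0\big)\ge c_0^2/2 .$$
A bounded run of such visits gives $H\ge H_0$ and changes $R$ by a bounded amount.

**Conclusion.** Let $\mathcal S$ be the event that $w_n$ eventually remains in $\mathcal C$. The three steps and the strong Markov property give $\inf_w\mathbb P_w[\mathcal S]>0$. By Lévy's zero-one law, $\mathbb P_{w_n}[\mathcal S]\to\mathbb I[\mathcal S]$, so $\mathcal S$ has probability one. The proof of Theorem 1(a) shows that (4) holds almost surely on $\mathcal S$. ∎

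### Proof of Theorem 3

Integrating $\chi$ against (3) gives
$$D(v)=\int_\Sigma\Big[(\eta_++\eta_-)\,I+(1-\eta_+-\eta_-)\big(G(v(\omega))+G(-v(\omega))\big)\Big]\,d\sigma.\tag{10}$$

**(a)** If $G\ge0$, then $I=G(-A)\ge0$, and
$$D(v)\ge(1-2\eta_1)\int G(v(\omega))\,d\sigma\ge0 .$$
Since $D$ is continuous, it suffices to find a point with $D>0$ in the support of each $\mu\in\mathcal M$.

Let $\nu$ be the law of $y\psi(a)\Phi(\omega)$ when $\omega\sim\sigma/p_0$, the variables $y$ and $a$ are uniform, and all three are independent. It is symmetric, and (3) gives
$$P(v,\cdot)\ge2\eta_0\,\nu(\cdot-v).\tag{11}$$
Hence $\mu\ge2\eta_0\,\mu*\nu$. So $\operatorname{supp}\mu$ is invariant under translation by the closed group generated by $\operatorname{supp}\nu$.

That group contains $\alpha\Phi(\Sigma)$ for any $\alpha>0$ in the essential range of $\psi$. This set is bounded and infinite, so the group is not discrete. It therefore contains a line $\mathbb Rz$ with $0\ne z\in u^\perp$. By the spanning condition, $z(\omega)\ne0$ for some $\omega\in\Sigma$. Thus some $v\in\operatorname{supp}\mu$ has $v(\omega)=-a_0$.

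Now $G(-a_0)>0$, because $\chi>0$ on $[-a_0,0]$ and $\chi\ge0$ on $[0,\infty)$. By continuity and the full support of $\sigma$, we get $D(v)>0$.

**(b)** We have
$$I+Q=2\int_0^\infty\max\{\chi(a),\chi(-a)\}\,da>0,$$
so $I<0$ gives $0<\eta^\star<\frac12$. The condition $\eta_0>\eta^\star$ means $I+(1-2\eta_0)Q<0$. Also
$$G(x)+G(-x)=I+\int_{|x|}^\infty\big(\chi(a)-\chi(-a)\big)\,da\le I+Q .$$
So (10) gives $D\le p_0\big(I+(1-2\eta_0)Q\big)<0$ everywhere.

In a linear model,
$$\mathbb E_w\chi(a)\le\mathbb E\big[\chi_e(w(X))+(1-2\eta_0)|\chi_o(w(X))|\big].$$
By (9), this is at most $-c/R$ for large $R$. For such $R$ we have $\Delta R^3=\frac32R\chi(a)+O(J/R)$. Hence, for some $R_1$,
$$\mathbb E_w\Delta R^3\le-c+C\,\mathbb I[R\le R_1].$$

The conditional variance of the $n$-th increment is $O(1+R_n)=O(\sqrt n)$. So the martingale part of $R_n^3$ is $o(n)$. Since $R_n^3\ge0$, the times with $R_n\le R_1$ have positive lower density. At each such time an update has probability bounded below, by Step 1 above, and Lemma 1(c) applies. Together with Lemma 1(b), this gives both lower limits.

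Finally, a single-crossing rule with $I\ge0$ is noise tolerant by (a) and Theorem 2. A rule with $I<0$ is not, by (b) and Theorem 1(b). ∎

### Proof of Theorem 4

We use Harris' theorem in the following form [12]. Suppose $W\ge1$ and $PW\le\gamma W+C$ with $\gamma<1$. Suppose also that, for every $L$, there is $j$ such that the measures $P^j(v,\cdot)$ with $W(v)\le L$ dominate a common nonzero measure. Then the invariant law $\mu$ is unique, and for some $\gamma'<1$,
$$|P^kh(v)-\mu(h)|\le C\|h\|_\infty W(v)\,\gamma'^{\,k}.\tag{12}$$

Lemma 2(a) and bounded jumps give the first hypothesis for $W=e^{\kappa V_1}$ with $\kappa$ small.

For PA-RAMP, the nonzero jump lengths $1-a$ have a density. With positive probability, $d-1$ independent directions $\Phi(\omega)$ span $u^\perp$. So $\nu^{*(d-1)}$ has a nonzero absolutely continuous part. By symmetry, $\nu^{*2(d-1)}$ dominates a multiple of Lebesgue measure near zero, and higher powers do so on any given ball. Now (11) gives the second hypothesis. Hence $\Lambda_-=\Lambda_+$.

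**(a)** By (7), $R_n^2\sim\Lambda\tau_n$ and $N_n\sim\mu(q)\tau_n$. By (8), $\tau_n^{3/2}\sim\frac32n/\sqrt\Lambda$. This proves the first two claims.

For $s=-1$, both $\chi$ and $\mathbb I[\psi>0]$ are even. Then (3) gives $D\equiv\frac43p_0$ and $q\equiv2p_0$. So $R_n^3\sim2p_0n$ and $N_n\sim\frac32R_n^2$.

**(b)** Here $\eta_+=\eta_-$, so the chain is invariant under $v\mapsto-v$. By uniqueness, $\mu$ is symmetric.

Fix a unit vector $z\in u^\perp$. Let $h_n(v)$ be $\langle z,v\rangle$ clipped to $[-\log^2n,\log^2n]$, so that $\mu(h_n)=0$. With $k=\lceil\log^2n\rceil$, put
$$g_n=(2Ap_0)^{-1}\sum_{j<k}P^jh_n .$$
Then $\mathcal Lg_n=P^kh_n-h_n$. Lemma 2(b) gives $\|g_n\|_\infty+\operatorname{Lip}(g_n)=O(\log^6n)$.

On the event (4) we have $\max_{i\le n}\|v_i\|=O(\log n)$. By (12), for large $n$ and all $i\le n$,
$$\mathcal Lg_n(v_i)=-\langle z,v_i\rangle+O(1/n).$$
Sum the Lipschitz form of Lemma 1(a). The finitely many steps before $w_i$ settles in $\mathcal C$ contribute $O(\log^6n)$, and over the remaining steps $\sum_{i<n}\varepsilon(w_i)/R_i=O(n^{1/3}\log n)$. We obtain
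$$\langle z,\bar w_n\rangle=M^{(n)}_n+O(n^{1/3}\log^7n),$$
where $M^{(n)}$ is the martingale part of $i\mapsto g_n(v_i)$. Its increments are at most $L=C\log^6n$. Its predictable variation at time $n$ is $O(n^{2/3}\log^{12}n)$.

Freedman's inequality [9] states that
$$\mathbb P\big[|M_n|\ge x,\ \langle M\rangle_n\le b\big]\le2e^{-x^2/(2b+2Lx)}.$$
With $x=n^{1/3}\log^7n$ and $b=n^{2/3}\log^{12.5}n$, these bounds are summable in $n$. Taking $z$ through a basis, the component of $\bar w_n$ in $u^\perp$ is $O(n^{1/3}\log^7n)$. Its component along $u$ is asymptotic to $n$. Lemma 1(b) completes the proof. ∎

### Proof of Theorem 5

Put $\beta=1-2\eta$, $m=\mathbb E[\operatorname{sign}(u(X))X]$ and $\bar m=m/\|m\|$. The ramp risk equals $1+F(w)-\beta B(w)$, where
$$F(w)=\tfrac12\,\mathbb E\big(\min\{|w(X)|,-s\}-1\big)_+,\qquad B(w)=-\mathbb E\big[\operatorname{sign}(u(X))\,(\phi_s)_o(w(X))\big].$$
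The function $B$ is bounded and 1-Lipschitz. On the unit ball, $F=0$ and $B(w)=\langle w,m\rangle$. Since $s<-1$ and $p>0$, the function $F$ is bounded away from zero on $\|w\|\ge1+\delta$, for each $\delta\in(0,1)$.

Let $\mathcal W$ be the set of $w$ whose ramp risk exceeds that of $\bar m$ by at most $\beta\delta$. On $\mathcal W$ we have $F\le C\beta$ and $B\ge\|m\|-\delta$. For small $\beta$, the first inequality gives $\|w\|<1+\delta$. Projecting onto the unit ball and using the second gives
$$\|w-\bar m\|\le\delta+2\sqrt{\delta/\|m\|}.$$
Fix $\delta$ so small that $\vartheta$ is bounded away from zero on this neighbourhood of $\bar m$, and then fix $\beta$.

The functions $(x,y)\mapsto\phi_s(y\langle w,x\rangle)$, $w\in\mathbb R^d$, form a bounded VC-subgraph class. Their empirical means therefore converge uniformly, almost surely. Hence $\hat w_n\in\mathcal W$ for all large $n$ with $\lambda_n\ge1$.

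If $\lambda_n<1$, the empirical risk is affine on the feasible ball. Then $\hat w_n$ points along $\sum_{i\le n}Y_iX_i$, whose direction tends to $\bar m$. In both cases Lemma 1(b) gives the claim. ∎
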